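# On the Classes of Continuous Games in Which Gradient-Based Learning Succeeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient play in continuous games can avoid Nash equilibria, converge to points that are not Nash equilibria, and cycle. Mazumdar, Ratliff, and Sastry asked which classes of games are free of the first two defects. We answer this question, and the corresponding one for stable cycles, for every class that is closed under relabeling, superposing games, and adding convex private costs. The central result is a converse to Rosen's theorem. In a strongly connected class of convex games, no Nash equilibrium is a strict saddle if and only if all the games are monotone in one weighted $\ell_p$ norm, and every exponent $p\in[1,\infty]$ is needed. We also show that $\ell_p$-monotone, potential, and supermodular games, together with cascades of them, form the only such classes without stable cycles. Apart from a two-team zero-sum case, in which we construct cycles, every other class reproduces every hyperbolic attractor of every smooth flow.

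## 1 Introduction

Learning agents rarely take part in just one interaction. A pricing algorithm competes in many markets, and a model is trained against several losses and a regularizer. A convergence guarantee is therefore most useful if it survives when interactions are combined. The standard guarantees for gradient play have this property, since sums of potential games are potential games, and the same holds for monotone and for supermodular games.

Without such structure, Mazumdar, Ratliff, and Sastry [18] showed that gradient play can fail in three ways. Nash equilibria can be strict saddles, and are then almost surely avoided. Stable equilibria of the dynamics need not be Nash equilibria. Finally, the players can settle on a cycle. This leads to three questions, the first two of which were left open in [18, Section 6.2]:

**Q1.** *In which classes of games is no Nash equilibrium a strict saddle of gradient play?*

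**Q2.** *In which classes is every stable equilibrium of gradient play a Nash equilibrium?*

**Q3.** *In which classes does gradient play have no stable cycles?*

If any set of games counts as a class, the answers are tautologies. We therefore study *composable* classes, which are closed under the operations used to assemble large games from small ones. For these we answer all three questions with necessary and sufficient conditions. The lists of good classes turn out to be short.

### 1.1 Related Work

Sufficient conditions for the good behavior of gradient play are classical. They include Rosen's monotonicity [23], diagonal dominance [10], the existence of a potential [19], and supermodularity, under which the dynamics are cooperative [13]. Nash equilibria are also stable in zero-sum games [18] and in networks of pairwise zero-sum interactions [2]. Monotonicity in non-Euclidean norms is known to imply convergence as well; see [5] and the references there. Our contribution is the necessity of these conditions, which to our knowledge is new.

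Previous negative results concern particular games. Non-Nash attractors appear in [4, 18], and the spectra of two-player games are analyzed in [3]. Games that defeat broad families of algorithms are constructed in [14, 16, 26]. A separate line of work changes the algorithm instead of restricting the game [17, 27]. We discuss the sources of our methods in Section 6.

### 1.2 Contributions and Organization

Section 2 defines composable classes. Section 3 gives a theorem of the alternative for cones of matrices: either one weighted $\ell_p$ norm certifies the stability of the whole cone, or some member has a negative eigenvalue. That section then answers **Q1** and **Q2**. Section 4 gives the converse to Rosen's theorem and answers **Q3**. Section 5 treats two-player games of arbitrary dimension and shows that no exponent $p$ can be omitted. Full proofs are in Appendix A.

The positive results hold for all learning rates. All counterexamples use equal learning rates.

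## 2 Preliminaries

Fix a finite set of player *types*, such as buyers and sellers, and a dimension $d_\tau$ for each type $\tau$. A game has finitely many players. Player $i$ has a type $\tau(i)$, an action $x_i\in\mathbb R^{d_{\tau(i)}}$, and a smooth cost $f_i(x)$. For a quantity $w$ indexed by types, we write $w_i$ for $w_{\tau(i)}$.

Let $\omega=(D_if_i)_i$, and let $J=D\omega$, with blocks $J_{ij}=\partial\omega_i/\partial x_j$. We identify games that have the same $\omega$. Gradient play with learning rates $\gamma_i>0$ is
$$\dot x=-\Gamma\omega(x),\qquad \Gamma=\operatorname{diag}(\gamma_iI).$$
Unless rates are mentioned, $\Gamma=I$.

A zero of $\omega$ is a *differential Nash equilibrium* if $J_{ii}\succ0$ there for all $i$ [22]. It is a *locally asymptotically stable equilibrium* (LASE) if all eigenvalues of $\Gamma J$ have positive real part. It is a *strict saddle* if their real parts are nonzero and take both signs. A cycle is *linearly stable* if all its Floquet multipliers but the trivial one lie inside the unit circle.

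**Definition 1.** A class $\mathcal C$ of games is *composable* if it has the following properties.

- *Relabeling.* Let $f\in\mathcal C$ have players $1,\dots,k$, let $\pi$ be a type-preserving injection into a finite set of players, and let $U_j\in SO(d_j)$ and $a_j\in\mathbb R^{d_j}$. Then $\mathcal C$ contains the game in which $\pi(j)$ has cost $f_j(U_1x_{\pi(1)}+a_1,\dots,U_kx_{\pi(k)}+a_k)$ and all other players have cost zero.
- *Superposition.* Nonnegative combinations of games in $\mathcal C$ with the same players are in $\mathcal C$.
- *Private costs.* Every one-player game with a smooth convex cost is in $\mathcal C$.

Every family of games generates a composable class, namely the class of networks assembled from it. Interactions may be nonlinear and may involve any number of players. For scalar actions, $SO(1)$ is trivial and relabeling only shifts the origin.

A type is *convex* if $J_{ii}\succeq0$ for all players of that type, at all points of all games in $\mathcal C$. Draw an arc $\tau\to\sigma$ if $J_{ij}\neq0$ somewhere for distinct players $i,j$ of types $\tau,\sigma$. Loops are allowed. A *component* $K$ is a strongly connected component of this graph. It is *trivial* if it contains no arc, and *convex* if all its types are convex. The Jacobian is block triangular, with one diagonal block $J_K$ for each component, so every game is a cascade of its components.

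**Definition 2.** Let $p\in[1,\infty]$, and let $w_\tau>0$ be weights. For $p<\infty$, a matrix $J$ is *$(p,w)$-accretive* if
$$\sum_{i:\,v_i\ne0}w_i^p|v_i|^{p-2}\langle v_i,(Jv)_i\rangle\ge0\qquad\text{for all }v.$$
It is *$(\infty,w)$-accretive* if $\langle v_i,(Jv)_i\rangle\ge0$ whenever $w_i|v_i|=\max_jw_j|v_j|$.

The case $p=2$ is the weak form of Rosen's condition. For scalar actions, $p=\infty$ and $p=1$ are weighted diagonal dominance by rows and by columns.

**Definition 3.** Each condition below is required at all points of all games in $\mathcal C$, with constants that depend only on types. We write $R=\operatorname{diag}(r_iI)$. A component $K$ is:

- *$p$-monotone* if $J_K$ is $(p,w)$-accretive for some $w$.
- *Supermodular* if its actions are scalar and there are signs $s_\tau$ with $s_is_jJ_{ij}\le0$ for $i\neq j$.
- *Signed potential* if $RJ_K$ is symmetric for some $r_\tau\ne0$. The team $K_+=\{r_\tau>0\}$ then minimizes a function that the team $K_-=\{r_\tau<0\}$ maximizes. We call $K$ *potential* if $r$ can be chosen positive, and *two-team zero-sum* otherwise.
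- *Shielded* if it is signed potential, with $r$ chosen so that the block of $RJ_K$ on $K_-$ is negative semidefinite and no nonconvex type of $K$ has an arc into $K_-$. Potential components are shielded.
- *Competitive* if there are $r_\tau>0$ such that $r_iJ_{ij}=-r_jJ_{ji}^T$ whenever $i\ne j$ and $i$ has nonconvex type, and the block of $RJ_K+J_K^TR$ on the players of convex type is positive semidefinite.

With a single type, shielded means potential, and competitive means either 2-monotone or pairwise zero-sum ($J_{ij}=-J_{ji}^T$ for $i\neq j$).

## 3 Linking Game Structure and Local Stability

Throughout, $\mathcal C$ is a composable class. Its Jacobians inherit its closure properties, so we begin with a statement about matrices.

### 3.1 Cones of Matrices

We consider real square matrices whose indices carry types. To *place* a matrix is to relabel its indices by a type-preserving injection and pad it with zeros.

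**Definition 4.** A *typed cone* is a set of such matrices that contains the $1\times1$ matrix $[1]$ of each type and is closed under placement, nonnegative combinations, and taking principal submatrices. Its arcs are defined by its nonzero off-diagonal entries, as above.

**Theorem 5.** *For a strongly connected typed cone $\mathcal S$, exactly one of the following holds.*

1. *There are $p\in[1,\infty]$ and $w>0$ such that every matrix in $\mathcal S$ is $(p,w)$-accretive.*
2. *Some matrix in $\mathcal S$ has a negative real eigenvalue.*

*Proof sketch.* If the first alternative fails, each exponent has its own violation. We glue these into a single matrix and vector that violate all exponents at once. After the entries of the vector are moved onto a geometric grid, the violation becomes a polynomial that is negative on $(0,\infty)$. By Pólya's theorem, multiplying it by $(1+t)^N$ makes every coefficient negative. This multiplication corresponds to superposing copies of the interaction at $N+1$ scales. In the resulting network every player is pushed away from equilibrium. ∎

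### 3.2 Avoided Nash Equilibria

The next result answers **Q1**.

**Theorem 6.** *No game in $\mathcal C$ has a differential Nash equilibrium that is a strict saddle if and only if every component is competitive or $p$-monotone for some $p$.*

*In that case, at every differential Nash equilibrium $x^*$ and for all learning rates, $\Gamma J$ has no eigenvalue with negative real part. Moreover, $x^*$ is a LASE once each player adds the cost $\varepsilon|x_i-x_i^*|^2$, for any $\varepsilon>0$.*

The added cost serves only to remove neutral directions, such as a line of equilibria.

### 3.3 Non-Nash Attractors

The answer to **Q2** is a different list.

**Theorem 7.** *Every LASE of every game in $\mathcal C$ is a local Nash equilibrium if and only if every component is convex, supermodular, or shielded. In that case the conclusion holds for all learning rates.*

Shielded classes need not be convex, potential, or supermodular. An example is generated by three players of distinct types, where players 1 and 2 minimize $-x_1^2/2+x_1x_2+x_2x_3$ and player 3 maximizes it.

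### 3.4 Main Takeaways

The table summarizes the classification. Its last row is stated in Section 4.

| Defect | Absent exactly when every component is |
|---|---|
| Nash equilibria that are strict saddles | $p$-monotone or competitive |
| Stable non-Nash equilibria | convex, supermodular, or shielded |
| Stable cycles | $p$-monotone, supermodular, or potential |

Only one structure removes both local defects.

**Corollary 8.** *The class $\mathcal C$ is free of the first two defects if and only if every nontrivial component is $p$-monotone for some $p$. It is then free of the third as well.*

## 4 Convergence and Non-Convergence of Gradient Play

### 4.1 Convex Classes

A *regularized game* is a game of $\mathcal C$ to which each player adds $\frac\varepsilon2|x_i|^2$ for some $\varepsilon>0$. Rosen showed that monotonicity gives uniqueness and global convergence. Once all exponents are allowed, the converse holds.

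**Theorem 9.** *If all types are convex, the following are equivalent.*

1. *Every component is $p$-monotone for some $p$.*
2. *Every regularized game has at most one Nash equilibrium.*
3. *Every regularized game has exactly one Nash equilibrium, and gradient play converges to it exponentially fast from every initial point, for all learning rates.*

For a single game, uniqueness says little about learning. For a composable convex class, it implies global convergence.

### 4.2 Cycles and Chaos

By a *hyperbolic attractor* we mean either a linearly stable equilibrium, or a compact, asymptotically stable invariant set without equilibria on which the flow is uniformly hyperbolic. Linearly stable cycles and suspended solenoids are examples. We call $\mathcal C$ *universal* if every hyperbolic attractor of every smooth vector field on any $\mathbb R^N$ is orbit equivalent to a hyperbolic attractor of gradient play in some game of $\mathcal C$.

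**Theorem 10.** *No game in $\mathcal C$ has a linearly stable cycle if and only if every component is potential, supermodular, or $p$-monotone for some $p$. In that case there are no such cycles for any learning rates.*

*If some component is none of these and is not two-team zero-sum, then $\mathcal C$ is universal.*

*Proof sketch.* A fast player can be eliminated, which replaces the Jacobian by a Schur complement. If no exponent works, Theorem 5 lets us give some player negative effective curvature. Chains of fast intermediaries then produce arbitrary couplings, unless a symmetry or a sign pattern prevents it. These two obstructions are the signed potential and supermodular structures. With arbitrary couplings, the players can implement a neural network that approximates a given vector field. ∎

With a single type this is a dichotomy: a composable class is potential, supermodular, or $p$-monotone, or else it is universal.

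## 5 Two-Player Games and Examples

In adversarial learning there are two players, and it is the dimension that grows. Let $\mathcal D$ be a class of smooth two-player games of arbitrary finite dimensions. Assume that it is closed under nonnegative combinations and affine substitutions $x_i\mapsto A_ix_i+a_i$, and that it contains all convex private costs. Assume also that neither $J_{12}$ nor $J_{21}$ vanishes throughout $\mathcal D$.

Call $\mathcal D$ *weighted potential*, *weighted zero-sum*, or *weighted monotone* if there are fixed $r_1,r_2>0$ for which, respectively, $r_1J_{12}=r_2J_{21}^T$, $r_1J_{12}=-r_2J_{21}^T$, or $RJ+J^TR\succeq0$ holds throughout.

**Corollary 11.** *The class $\mathcal D$ has:*

1. *no differential Nash equilibrium that is a strict saddle if and only if it is weighted monotone or weighted zero-sum;*
2. *no non-Nash LASE if and only if it is weighted potential or each cost is always convex in its player's action;*
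3. *no linearly stable cycle if and only if it is weighted monotone or weighted potential.*

Thus the positive results of [18] for zero-sum and potential games extend to no other nonconvex class of this kind, apart from reweighting.

In networks, by contrast, every exponent occurs. Take a single type with scalar actions. For $p<\infty$, let $\mathcal C_p$ be generated by the two games
$$f_1=2^{p-3}(2x_1\pm x_2)^2,\qquad f_2=\tfrac12(2x_1\pm x_2)^2.$$
Let $\mathcal C_\infty$ be generated by the two games $f_1=\frac12(x_1\pm x_2)^2$, $f_2=0$.

**Proposition 12.** *The class $\mathcal C_p$ is $p'$-monotone if and only if $p'=p$. For $p\ne p'$, the class generated by $\mathcal C_p\cup\mathcal C_{p'}$ is universal.*

*Proof.* Accretivity is preserved by the operations of Definition 1 and by sign changes, so it suffices to test the generator with the minus sign. For finite $p$ and $p'$, put $\psi(t)=\operatorname{sgn}(t)|t|^{p'-1}$. The sum in Definition 2 is
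$$\big(2^{p-1}\psi(v_1)-\psi(v_2)\big)(2v_1-v_2).$$
If $p'=p$, the first factor is $\psi(2v_1)-\psi(v_2)$, so the product is nonnegative. Otherwise the product changes sign near $v=(1,2)$. The vector $(1,1)$ rules out $p'=\infty$. The generator of $\mathcal C_\infty$ is diagonally dominant by rows, and $(1,2)$ rules out every finite $p'$.

The combined class is therefore monotone for no exponent. It has couplings of both signs, so it is not supermodular. It is not potential, because only $\mathcal C_2$ has symmetric Jacobians. Theorem 10 now applies. ∎

Each $\mathcal C_p$ is globally convergent after regularization, yet mixing any two of them can produce chaos.

## 6 Discussion and Future Directions

### 6.1 Links with Prior Work

Classifying families of interactions by the networks they generate follows the example of Schaefer's theorem [24]. In game theory, the closest results in spirit characterize the cost functions and sharing rules that guarantee the existence of pure equilibria [11, 12]. They do not concern dynamics.

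The proof of Theorem 5 uses the sign-reversal viewpoint of Fiedler and Pták [8]. Its gluing step is modeled on local-to-global theorems for positive polynomials [6]. Stabilization by widely separated rates is due to Fisher and Fuller [9]. Lemma 16 combines Kolmogorov's cycle criterion with the balance criterion for signed graphs. Universality is known for competitive systems [25], neural networks [28], and replicator dynamics [1], and the last step of our construction is of the kind used in [28]. What Theorem 10 adds is that the mere failure of a few structural conditions is enough for universality.

### 6.2 Open Questions

Our results do not classify families tied to a fixed network or to a fixed total dimension, since those are not composable. For two-team zero-sum components that are not monotone, we prove that stable cycles occur but do not decide universality. The nonconvex-concave case is particularly interesting. Finally, our constructions give no useful bound on the number of players needed before a defect appears.

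## Appendix A. Proofs of the Main Results

The classical facts (F1)–(F5) used below are stated in Section A.5.

### A.1 Proof of the Alternative

We first record that accretivity gives stability.

**Lemma 13.** *Let $J(t)$ be continuous and $(p,w)$-accretive, and let $\varepsilon\ge0$. Along solutions of $\dot v=-\Gamma(J(t)+\varepsilon I)v$, the $\ell_p$ norm of $(\gamma_i^{-1/p}w_i|v_i|)_i$ is nonincreasing and decays at rate at least $\varepsilon\min_i\gamma_i$.*

*Proof.* Each $|v_i|$ is absolutely continuous, with derivative zero almost everywhere on $\{v_i=0\}$. For $p<\infty$, Definition 2 gives
$$\frac d{dt}\sum_i\gamma_i^{-1}w_i^p|v_i|^p\le-p\varepsilon\sum_iw_i^p|v_i|^p$$
almost everywhere. For $p=\infty$, differentiate $w_i|v_i|$ at a maximizing index. ∎

**Proof of Theorem 5.** By Lemma 13 the two alternatives exclude each other. Suppose the first fails. A negative diagonal entry gives the second at once, so assume all diagonal entries are nonnegative. Nonnegative diagonal matrices are accretive, so there is at least one arc. By strong connectivity, every type has an incoming and an outgoing arc. Let $K$ be the set of types.

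A *pair* $(A,v)$ consists of $A\in\mathcal S$ and a vector $v$ with no zero entry. Put $c_i=\operatorname{sgn}(v_i)(Av)_i$, and call $i$ *reversed* if $c_i<0$. The *profile* of the pair is the map $F:\mathbb R\to\mathbb R^K$ given by
$$F_\tau(q)=\sum_{\tau(i)=\tau}c_i|v_i|^q.$$
Profiles are closed under addition (take direct sums) and under nonnegative scaling. They are also closed under multiplication by $e^{\lambda q}$ for $\lambda\in\mathbb R$, using the pair $(e^{-\lambda}A,e^\lambda v)$. Inequalities between vectors are componentwise.

**(a) There is a pair in which each type has a unique index of smallest $|v_i|$, and that index is reversed.** For each $\tau$, choose a $2\times2$ matrix in $\mathcal S$ whose first index has type $\tau$ and for which $A_{12}\neq0$. Take $v=(\eta,-\operatorname{sgn}A_{12})$. Then $c_1=\eta A_{11}-|A_{12}|<0$ for small $\eta>0$. Take the direct sum over $\tau$, and call its profile $F^-$.

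**(b) There is a pair in which each type has a unique index of largest $|v_i|$, and that index is reversed.** For $A\in\mathcal S$ and an index $i$ of type $\tau$ with $A_{ii}>0$, form the vector
$$\Big(\sum_{j\ne i,\ \tau(j)=\sigma}|A_{ij}|/A_{ii}\Big)_{\sigma\in K}.$$
Let $E_\tau$ be the set of these vectors, and put $\Phi_\tau(m)=\sup_{e\in E_\tau}e\cdot m$ for $m\ge0$. By superposing matrices that share only the index $i$, we find a vector in $E_\tau$ that is positive at every $\sigma$ with $\tau\to\sigma$. These vectors are the rows of a nonzero irreducible matrix $G\ge0$, and $\Phi(m)\ge Gm$.

We claim that $\Phi(m)>m$ for some $m>0$. Suppose first that some $E_\tau$ is unbounded, so that $\Phi_\tau(m)=\infty$ for all $m>0$. Put $m_\sigma=\eta^{\ell(\sigma)}$, where $\ell(\sigma)$ is the length of a shortest path from $\sigma$ to $\tau$. For small $\eta$ we have $(Gm)_\sigma>m_\sigma$ for all $\sigma\neq\tau$, which proves the claim in this case.

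Otherwise $\Phi$ is continuous and does not vanish on the simplex. Brouwer's theorem gives a point $m$ of the simplex with $\Phi(m)=\lambda m$. Since $\lambda m\ge Gm$ and $G$ is irreducible, $m>0$. If $\lambda\le1$, then
$$\sum_{j\ne i}|A_{ij}|m_j\le A_{ii}m_i$$
for all $A\in\mathcal S$ and all $i$. (When $A_{ii}=0$, apply this to $A+\delta I$ and let $\delta\to0$.) This makes $\mathcal S$ $(\infty,1/m)$-accretive, contrary to assumption. Hence $\lambda>1$, and the claim holds.

For each $\tau$, choose $A$ and an index $i$ of type $\tau$ with $\sum_{j\neq i}|A_{ij}|m_j>A_{ii}m_i$. Set $v_i=m_i$. For $j\ne i$, set $v_j=\pm\theta m_j$ with $A_{ij}v_j\le0$. If $\theta<1$ is close to 1, then $i$ is reversed. Take the direct sum over $\tau$, and call its profile $F^+$.

**(c) For each $q\in\mathbb R$, some profile has $F(q)<0$.** For $q<0$, use the pair from (a) with $\eta$ small. Its reversed terms tend to $-\infty$ as $\eta\to0$, and the other terms stay bounded.

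Let $q\ge0$. The values $F(q)$ form a convex cone in $\mathbb R^K$. If this cone misses the open negative orthant, separation gives a nonzero $a\ge0$ with $a\cdot F(q)\ge0$ for all profiles. Suppose $a_\tau>0=a_\sigma$ for some arc $\tau\to\sigma$. A $2\times2$ matrix for this arc, with $v=(1,-t\operatorname{sgn}A_{12})$, gives $a\cdot F(q)=a_\tau(A_{11}-t|A_{12}|)$, which is negative for large $t$. So $a>0$, by strong connectivity.

This is the inequality of Definition 2 with $p=q+1$ and $w=a^{1/p}$, for vectors with no zero entry. It extends to all vectors by passing to the principal submatrix on the support. This contradicts our assumption.

**(d) Some profile is negative on all of $\mathbb R$.** By (a) and (b), there is $Q>0$ such that $F^+<0$ on $[Q,\infty)$ and $F^-<0$ on $(-\infty,-Q]$. Let $I=[-Q-2,Q+2]$. By (c), compactness, and a partition of unity, there are finitely many profiles $F^l$ and continuous functions $\lambda_l\ge0$ with $\sum_l\lambda_lF^l<0$ on $I$.

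Bernstein polynomials in the variable $e^q/(1+e^q)$ approximate each $\lambda_l$ uniformly on $I$ by functions $(1+e^q)^{-n}\sum_kb_{lk}e^{kq}$, with $b_{lk}\ge0$ and a common $n$. Hence, for large $n$, the profile $F^0=\sum_{l,k}b_{lk}e^{kq}F^l$ is negative on $I$. Now consider the profile
$$F=F^0+e^{L(q-Q-1)}F^++e^{-L(q+Q+1)}F^-$$
for large $L$.

- On $[-Q,Q]$, the last two terms are $O(e^{-L})$.
- On $[Q,Q+2]$, the first two terms are negative and the third is $O(e^{-L})$.
- For $q\ge Q+2$, there is a constant $C$ with $F^+_\tau(q)\le-e^{-Cq}$ and $|F^0_\tau(q)|+|F^-_\tau(q)|\le e^{Cq}$. Since $q-Q-1\ge q/(Q+2)$, the second term dominates.

Negative $q$ is symmetric, so $F<0$ everywhere.

Let $(A,v)$ be the pair with profile $F$. For large $L$, the largest entry of each type comes from the pair in (b), scaled by $e^L$. The smallest comes from the pair in (a), scaled by $e^{-L}$. These extreme entries are unique and reversed.

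All of these properties survive a small perturbation of $v$. Indeed, the extreme entries control the sign of $F(q)$ for large $|q|$, uniformly near $v$, and continuity handles bounded $q$. We may therefore assume that the numbers $\log|v_i|$ are distinct and rational. Thus $|v_i|=\rho^{k_i}$ for some $\rho>1$ and distinct integers $k_i$.

**(e) Construction of the network.** The Laurent polynomial $P_\tau(t)=\sum_{\tau(i)=\tau}c_it^{k_i}$ is negative for $t>0$. Its extreme coefficients, in degrees $k_\tau^-$ and $k_\tau^+$, are negative. By (F1), there is $N$ such that, for every $\tau$, the coefficients of $(1+t)^NP_\tau(t)$ are negative in all degrees from $k_\tau^-$ to $k_\tau^++N$.

Take as indices the nodes $\nu=(\tau,\pm\rho^k)$ with $k_\tau^-\le k\le k_\tau^++N$. Node $\nu$ has type $\tau$, and we let $z_\nu$ be its second coordinate. For each sign $s$ and each $0\le m\le N$, place the matrix $\binom Nm\rho^{-m}A$ by the injection $i\mapsto(\tau(i),s\rho^mv_i)$. Let $B\in\mathcal S$ be the sum of these placements.

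Fix $\nu=(\tau,\pm\rho^k)$. Each $(i,m)$ with $\tau(i)=\tau$ and $k_i+m=k$ is sent to $\nu$ for exactly one $s$. Therefore
$$\operatorname{sgn}(z_\nu)(Bz)_\nu=\sum_{\tau(i)=\tau,\ k_i+m=k}\binom Nm c_i=[t^k]\,(1+t)^NP_\tau(t)<0.$$
For small $\varepsilon>0$, the diagonal matrix $D$ with entries $-(Bz)_\nu/z_\nu-\varepsilon$ is nonnegative. Then $B+D\in\mathcal S$ and $(B+D)z=-\varepsilon z$. ∎

### A.2 Proofs on Saddles and Uniqueness

Let $\mathcal S$ consist of the principal submatrices of $D\omega(0)$, over games in $\mathcal C$, that are indexed by the first coordinates of some set of players. This is a typed cone. To add two members, we give the unused players of the two games disjoint labels. Let $\mathcal S_K$ be the part of $\mathcal S$ that uses only types in $K$.

By relabeling, $\mathcal S$ contains $(u_i^TJ_{ij}(x)u_j)_{ij}$ for every $x$ and all unit vectors $u_i$, where $u_i=1$ if $d_i=1$. Every block vector has the form $(t_iu_i)_i$ with $t_i\in\mathbb R$. Hence $\mathcal S$ and $\mathcal C$ have the same arcs and the same convex types, and each condition of Definition 3 can be tested on $\mathcal S_K$. For supermodularity we use this only when $K$ is nontrivial. In that case a type with $d_\tau\ge2$ would produce entries of both signs, on replacing $u_i$ by $-u_i$.

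The diagonal entry at an index of nonconvex type can be changed arbitrarily within $\mathcal S$, because $\mathcal S$ contains both $[1]$ and $[-1]$ for that type.

Given $A\in\mathcal S$, take a game that produces it, and add linear private costs so that $\omega(0)=0$. Let $\Pi$ be the projection onto the coordinates not used in $A$. Quadratic private costs on those coordinates change the Jacobian at $0$ to $J_M=J+M\Pi$.

**Lemma 14.** *As $M\to\infty$, some eigenvalues of $J_M$ converge to those of $A$, and the real parts of the others tend to $+\infty$. For large $M$, $\det A<0$ implies $\det J_M<0$. If $A$ has positive diagonal, then $0$ is a differential Nash equilibrium for large $M$. If $A$ has a negative diagonal entry, then $0$ is not a local Nash equilibrium.*

*Proof.* Let $k=\operatorname{rank}\Pi$. Then $M^{-k}\det(J_M-\lambda I)\to\det(A-\lambda I)$ locally uniformly in $\lambda$. Also $J_M/M\to\Pi$, so the remaining $k$ eigenvalues are $M(1+o(1))$. If $A_{ii}>0$, the diagonal block of player $i$ is positive definite for large $M$, by a Schur complement. The same holds for unused players. If $A_{ii}<0$, player $i$ has a direction of negative curvature. ∎

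A matrix $A$ with a negative eigenvalue has a negative principal minor, since otherwise $\det(A+\lambda I)>0$ for all $\lambda>0$. Theorem 5 therefore gives the following.

$(\ast)$ *If $K$ is $p$-monotone for no $p$, then $\mathcal S_K$ contains a matrix with negative determinant.*

**Proof of Theorem 6.** Suppose every component is competitive or $p$-monotone. At a differential Nash equilibrium, a competitive component has $RJ_K+J_K^TR\succeq0$. So every $J_K$ is accretive there, and the stability claims follow from Lemma 13 and block triangularity.

Conversely, suppose no differential Nash equilibrium is a strict saddle. Trivial components are competitive, so let $K$ be nontrivial. The matrices of $\mathcal S_K$ with nonnegative diagonal form a typed cone $\mathcal S_K^+$ with the same arcs.

Suppose some $A\in\mathcal S_K^+$ has a negative eigenvalue. Lemma 14, applied to $A+\delta I$ for small $\delta>0$, gives a differential Nash equilibrium with an eigenvalue of negative real part. Adding a further small multiple of $I$ removes any eigenvalues from the imaginary axis. The trace is positive, so this equilibrium is a strict saddle, a contradiction. By Theorem 5, $\mathcal S_K^+$ is $(p,w)$-accretive for some $p$ and $w$.

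If $K$ is convex, then $\mathcal S_K^+=\mathcal S_K$ and $K$ is $p$-monotone. Otherwise, take any $2\times2$ matrix in $\mathcal S_K$ whose first index has nonconvex type. Adjust its diagonal so that $A_{11}=0$ and $A_{22}\ge0$, and test it on $v=(t,\pm1)$ with $t>0$. Some such matrix has $A_{12}\ne0$, which rules out $p=\infty$. For finite $p$ we obtain
$$|w_1^pA_{12}t^{p-1}+w_2^pA_{21}t|\le w_2^pA_{22}\qquad\text{for all }t>0.$$
Some such matrix has $A_{21}\neq0$, which forces $p=2$. It follows that $w_1^2A_{12}+w_2^2A_{21}=0$ for all of them. Matrices that use only convex types lie in $\mathcal S_K^+$, so they are $(2,w)$-accretive. Thus $K$ is competitive with $r=w^2$. ∎

**Proof of Theorem 9.** By convexity, the Nash equilibria are exactly the zeros of $\omega$. Clearly 3 implies 2.

Assume 1. Order the components so that each depends only on itself and on earlier ones. Suppose by induction that the players before $K$ have a unique equilibrium $y^*$, and that their trajectory $y(t)$ converges to it exponentially.

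First freeze those players at $y^*$. Lemma 13 applies to the velocity of a solution in $K$. It also applies to the difference of two solutions, since averages of accretive matrices are accretive. Hence the frozen system has a unique equilibrium $x_K^*$. In the full system, $e=x_K-x_K^*$ satisfies
$$\dot e=-\Gamma(\bar J(t)+\varepsilon I)e-\Gamma\omega_K(x_K^*,y(t)),$$
where $\bar J(t)$ is accretive and $\omega$ includes the regularizer. The last term decays exponentially. So does $e$, by variation of constants. This proves 3.

Now suppose 1 fails. By $(\ast)$ and Lemma 14, some regularized game has a zero at $0$ with $\det D\omega(0)<0$. Add convex private costs that vanish near $0$ and grow steeply enough that, on the product of the unit balls, $\langle x_i,\omega_i(x)\rangle>0$ whenever $|x_i|=1$. Then $\omega$ has degree $1$ on this product. The origin has index $-1$, so there is another zero, and 2 fails. ∎

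### A.3 Eliminating Fast Players

If $A_{kk}>0$, to *eliminate* $k$ is to replace $A$ by the matrix $(A_{ij}-A_{ik}A_{kj}/A_{kk})_{i,j\ne k}$. Fix a nontrivial component $K$. Let $\hat{\mathcal S}$ consist of the matrices obtained from $\mathcal S_K$ by zero or more eliminations. It is closed under elimination and placement. It is also closed under nonnegative combinations, as one sees by giving the eliminated indices of the summands disjoint labels. Call a type *free* if $\hat{\mathcal S}$ contains the matrix $[-1]$ of that type.

**Lemma 15.** *If $A\in\mathcal S_K$ has a negative principal minor, then some type occurring in $A$ is free.*

*Proof.* Take a smallest principal submatrix with negative determinant. After adding $\delta I$ for small $\delta>0$, its determinant is still negative and its proper principal minors are positive. Eliminate all indices but one. The pivots are ratios of positive minors, and the remaining entry is negative. ∎

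A *link* from $\tau$ to $\sigma$ is a pair $(a,b)$ such that $\hat{\mathcal S}$ contains a matrix $\begin{pmatrix}\alpha&-a\\-b&\beta\end{pmatrix}$ with types $(\tau,\sigma)$. The links from $\tau$ to $\sigma$ form a convex cone $L(\tau,\sigma)$. If $(a,b)\in L(\tau,\sigma)$, then $(b,a)\in L(\sigma,\tau)$.

Links also compose: if $(a,b)\in L(\tau,\sigma)$ and $(a',b')\in L(\sigma,\sigma')$, then $(aa',bb')\in L(\tau,\sigma')$. To see this, place the two matrices along a path, make the middle diagonal entry positive, eliminate it, and rescale. By strong connectivity, there is a link with $a\ne0$ from any type of $K$ to any type of $K$.

**Lemma 16.** *For each $\tau_0\in K$, at least one of the following holds.*

1. *$K$ is supermodular.*
2. *There are $r_\tau\neq0$, with $r_{\tau_0}=1$, such that $r_\tau a=r_\sigma b$ for all $(a,b)\in L(\tau,\sigma)$. In particular, $K$ is signed potential.*
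3. *$L(\tau_0,\tau_0)=\mathbb R^2$.*

*Proof.* Write $L=L(\tau_0,\tau_0)$. For each $\sigma$, choose $(a_\sigma,b_\sigma)\in L(\tau_0,\sigma)$ and $(a_\sigma',b_\sigma')\in L(\sigma,\tau_0)$ with $a_\sigma a_\sigma'\neq0$.

Suppose $L\subset[0,\infty)^2$. Then $a_\sigma$ and $a'_\sigma$ have a common sign $s_\sigma$. For $(a,b)\in L(\tau,\sigma)$ we have $a_\tau aa'_\sigma\ge0$, so $s_\tau s_\sigma a\ge0$. This gives 1.

Suppose $L$ lies in the diagonal of $\mathbb R^2$. Then $b_\sigma b_\sigma'=a_\sigma a_\sigma'\ne0$, so we may put $r_\sigma=a_\sigma/b_\sigma$. For $(a,b)\in L(\tau,\sigma)$, the link $(a_\tau ab_\sigma,\,b_\tau ba_\sigma)$ lies in $L$. Its two entries are equal, which gives 2.

Otherwise $L$ contains some $(a,b)$ with $a<0$. If $a+b<0$, add $(b,a)$ to it. If not, then $b>0$, and we compose it with $(b,a)$. In both cases $(-1,-1)\in L$, and composing this with itself gives $(1,1)\in L$. The cone $L$ also contains a point off the diagonal and its mirror image, so $L=\mathbb R^2$. ∎

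In case 2, if $r_\sigma<0$, then some link from $\tau_0$ to $\sigma$ has $ab<0$.

A *network system* is a system
$$\dot x_i=-\gamma_i\big((Ax)_i+g_i(x_i)\big),$$
where $\gamma_i>0$ and each $g_i$ is smooth and nondecreasing.

**Lemma 17.** *Every hyperbolic attractor of a network system with $A\in\hat{\mathcal S}$ is orbit equivalent to a hyperbolic attractor of gradient play, with unit rates, in some game of $\mathcal C$.*

*Proof.* We modify the system in three steps, each of which preserves the attractor up to orbit equivalence.

**(a) Restoring eliminated players.** Undo the eliminations one at a time, in reverse order. Give the restored player $k$ the function $g_k=0$ and the rate $1/\varepsilon$. Its equation is $\varepsilon\dot x_k=-(Ax)_k$ with $A_{kk}>0$, and the reduced system is the previous one. By (F4), the attractor persists for small $\varepsilon$. We arrive at a system with $A\in\mathcal S_K$.

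**(b) Equalizing the rates.** By (F2), we may assume that the rates are rational and that $A_{ii}>0$ for all $i$ of convex type. After rescaling time, $\gamma_i=1/N_i$ with $N_i$ a positive integer. We treat one player $i$ at a time, leaving the other rates unchanged.

Suppose $i$ has nonconvex type. Put $\lambda=\sqrt{\gamma_i}\le1$ and substitute $x_i=\lambda y_i$. The rate of $i$ becomes 1, the function $g_i$ becomes $\lambda g_i(\lambda\,\cdot)$, and row $i$ and column $i$ of $A$ are each multiplied by $\lambda$. Let $A'$ be $A$ with that row and column set to zero. The new matrix agrees with $\lambda A+(1-\lambda)A'$ except at the entry $(i,i)$, so it lies in $\mathcal S_K$.

Suppose $i$ has convex type. Replace $i$ by $N_i$ clones, each with rate 1 and function $g_i/N_i$. Replace $A$ by the average of its $N_i$ placements that send $i$ to a clone and fix the other indices. The subspace on which the clones agree is invariant and carries the old system. Since $g_i$ is nondecreasing, differences between clones decay at rate at least $A_{ii}/N_i$, both in the system and in its linearization. So (F3) applies.

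**(c) Passing to a game.** Take the game of Lemma 14 for $A$, and extend $g$ by zero on the unused coordinates. By (F4) with $\varepsilon=1/M$, the system $\dot\xi=-J_M\xi-g(\xi)$ has the attractor for large $M$. Fix such an $M$, and let $\omega$ belong to the corresponding game.

Let $G_i$ be an antiderivative of $g_i$, which is convex. Add the private cost $s^2G_i(\cdot/s)$ on the first coordinate of each used player. In the variable $\xi=x/s$, gradient play is
$$\dot\xi=-s^{-1}\omega(s\xi)-g(\xi).$$
As $s\to0$, this converges to the preceding system in $C^1$ on compact sets. Now (F2) completes the proof. ∎

### A.4 Proofs on Non-Nash Attractors and Cycles

**Proof of Theorem 7.** Suppose every component is convex, supermodular, or shielded, and let $x$ be a LASE. All eigenvalues of each $\Gamma J_K$ have positive real part. Players of convex type are already playing best responses, so it suffices to show that $J_{ii}\succ0$ for the other players.

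If $K$ is supermodular, sign changes turn $\Gamma J_K$ into a nonsingular M-matrix, and such a matrix has positive diagonal.

If $K$ is shielded, write
$$H=RJ_K=\begin{pmatrix}P&B\\B^T&-C\end{pmatrix}$$
with respect to the teams $K_+$ and $K_-$, where $C\succeq0$. Adding a small multiple of the identity to the $K_-$ block of $J_K$ preserves stability, so we may assume $C\succ0$. Put $U=R\Gamma^{-1}$. The symmetric matrices
$$(1-t)U+tH=U\big((1-t)I+t\Gamma J_K\big),\qquad 0\le t\le1,$$
are nonsingular, so $H$ and $U$ have the same inertia. Hence $P+BC^{-1}B^T\succ0$. A player $i$ of nonconvex type belongs to $K_+$, and its rows of $B$ vanish. Therefore $r_iJ_{ii}=P_{ii}\succ0$.

Conversely, let $K$ be neither convex, nor supermodular, nor shielded. In particular, it is nontrivial. We look for $A\in\mathcal S_K$ whose first index has nonconvex type and whose other indices can be eliminated in turn, leaving a number larger than $A_{11}$. Choose a nonconvex type $\tau_0$ and apply Lemma 16. There are three situations.

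- In case 3, the type $\sigma=\tau_0$ is free, and $(1,-1)$ is a link from $\tau_0$ to $\sigma$.
- In case 2, suppose the block of $RJ_K$ on $K_-$ is not always negative semidefinite. Then some matrix of $\mathcal S_K$ with types in $K_-$ has a negative principal minor. By Lemma 15, some $\sigma\in K_-$ is free, and some link from $\tau_0$ to $\sigma$ has $ab<0$.
- Otherwise, since $K$ is not shielded, some nonconvex type has an arc into $K_-$. This type lies in $K_+$. So $\mathcal S_K$ contains a $2\times2$ matrix whose first index has nonconvex type, with $A_{12}A_{21}<0$ and $A_{22}>0$.

In the third situation, that matrix is the required $A$. In the first two, take a matrix $\begin{pmatrix}\alpha&-a\\-b&\beta\end{pmatrix}$ for the link. Since $\sigma$ is free, we can give $\beta$ any positive value by adding matrices that do not involve the first index. Eliminating the second index leaves $\alpha-ab/\beta$, which tends to $+\infty$ as $\beta\to0$. The entry $A_{11}$ of the underlying matrix in $\mathcal S_K$ stays fixed, so this matrix is as required for small $\beta$.

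Now shift $A_{11}$ so that it is negative while the number left after elimination is positive. That number defines a one-dimensional linear network system with a stable origin. Apply steps (a) and (b) of Lemma 17 to it. These steps keep the system linear and do not change the sign of $A_{11}$. We obtain a matrix in $\mathcal S_K$ with a negative diagonal entry, all of whose eigenvalues have positive real part. Lemma 14 turns it into a non-Nash LASE. ∎

**Proof of Theorem 10.** Suppose every component is potential, supermodular, or $p$-monotone, and that some game has a linearly stable cycle. Let $K$ be the first component, in cascade order, on which the cycle is not constant. With the earlier players frozen, $K$ follows an autonomous system with a nonconstant periodic orbit. This orbit is linearly stable, because the monodromy matrix is block triangular. Each structure now gives a contradiction.

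- If $K$ is potential, the potential decreases strictly along the orbit.
- If $K$ is $p$-monotone, the cycle persists under a small regularization by (F2). This contradicts Lemma 13 applied to its velocity.
- If $K$ is supermodular, we use a standard argument (compare [13]). After sign changes, the linearized flow consists of nonnegative matrices. By the Perron–Frobenius theorem, the eigenvector $\dot x(0)$ of the simple multiplier 1 is nonnegative or nonpositive. The same then holds for $\dot x(t)$ at all later times, so the orbit cannot be periodic.

Conversely, let $K$ have none of the three structures. It is then nontrivial. By $(\ast)$ and Lemma 15, it has a free type $\tau_0$. Apply Lemma 16 at $\tau_0$.

In case 2, $K$ is not potential, so it is two-team zero-sum and some link from $\tau_0$ has $ab<0$. Since $\tau_0$ is free, $\hat{\mathcal S}$ contains $\begin{pmatrix}-\varepsilon&-a\\-b&\beta\end{pmatrix}$ for a fixed $\beta$ and every $\varepsilon>0$. Take $\gamma=(1/\varepsilon,\varepsilon)$, $g_1(x)=\varepsilon x^3/3$, and $g_2=0$. With $x_2=\varepsilon y$, the network system is
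$$\dot x_1=x_1-x_1^3/3+ay,\qquad\dot y=bx_1-\varepsilon\beta y.$$
At $\varepsilon=0$ this is the van der Pol oscillator, whose cycle is linearly stable. By (F2) and Lemma 17, some game in $\mathcal C$ has a linearly stable cycle.

In case 3, $\hat{\mathcal S}$ contains every matrix whose indices all have type $\tau_0$, since every such matrix is a sum of placed links and diagonal terms. Let $V$ be a smooth vector field with a hyperbolic attractor. By (F5) and (F2), we may replace $V$ by a field $x\mapsto C\operatorname{arsinh}(Wx+b)$, where $C$ and $W$ are matrices and $\operatorname{arsinh}$ acts entrywise. This field is the reduced system of
$$\dot x=Cy,\qquad\varepsilon\dot y=Wx+b-\sinh y,$$
which is a network system. By (F4) and Lemma 17, $\mathcal C$ is universal. In particular, it contains a game with a linearly stable cycle. ∎

**Proof of Corollary 8.** Trivial components and $p$-monotone components appear in the lists of Theorems 6, 7, and 10. Conversely, suppose both defects are absent, and let $K$ be nontrivial and $p$-monotone for no $p$. By Theorem 6, $K$ is competitive and has a nonconvex type. That type takes part in an interaction with $A_{12}A_{21}<0$. So $K$ is neither convex, nor supermodular, nor shielded, contrary to Theorem 7. ∎

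**Proof of Corollary 11.** Treat each coordinate of player $\tau$ as a scalar player of type $\tau$. This leaves gradient play unchanged and gives a composable class with one component. Because affine substitutions are allowed, the members of $\mathcal S$ are themselves Jacobians, and a type is convex exactly when the original player's cost is always convex in its own action.

The class contains every positive semidefinite matrix on a single type, so it is not supermodular. Among these matrices is $\begin{pmatrix}4&-2\\-2&1\end{pmatrix}$, which is accretive only for $p=2$ by the computation in Proposition 12. If the class is shielded and nonconvex, then it is potential, because each type has an arc to the other.

Part 3 and the necessity in part 2 now follow from Theorems 10 and 7. For sufficiency in part 2, convexity makes every zero of $\omega$ a Nash equilibrium. In the potential case, the inertia argument above gives $RJ\succ0$ at every LASE.

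Sufficiency in part 1 holds because $RJ+J^TR\succeq0$ at every differential Nash equilibrium. For necessity, apply Theorem 5 to the typed cone of Jacobians with $J_{11},J_{22}\succeq0$. A negative eigenvalue would give a strict saddle, as in the proof of Theorem 6. So this cone is accretive, necessarily with $p=2$.

If both players are convex, the class is weighted monotone. Otherwise, suppose player 1 is not convex. Affine substitutions produce Jacobians whose only nonzero block is $J_{11}=-uu^T$, for any $u$. Hence any Jacobian can be modified so that $J_{11}=0$ and $J_{22}\succeq0$, without changing its off-diagonal blocks. Then $RJ+J^TR\succeq0$ forces $r_1J_{12}+r_2J_{21}^T=0$. ∎

### A.5 Classical Results

**(F1) Pólya's theorem [21].** Let $P$ be a real polynomial of degree $D$ that is positive on $[0,\infty)$. For all large $N$, all $N+D+1$ coefficients of $(1+t)^NP(t)$ are positive.

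**(F2) Structural stability [15, Chapter 18].** If a vector field has a hyperbolic attractor, then every field sufficiently $C^1$-close to it on a neighborhood of the attractor has an orbit equivalent hyperbolic attractor.

**(F3) Attracting submanifolds.** Suppose a locally invariant submanifold attracts nearby orbits exponentially, and the linearized flow contracts its normal bundle uniformly. Then a hyperbolic attractor of the restricted flow is a hyperbolic attractor of the full flow. The normal directions enlarge the stable bundle.

**(F4) Fenichel's theorem [7].** Consider a smooth system $\dot x=V(x,y)$, $\varepsilon\dot y=G(x,y,\varepsilon)$. Suppose $G(x,h(x),0)=0$ and all eigenvalues of $D_yG(x,h(x),0)$ have negative real part. Over any compact ball and for small $\varepsilon>0$, there is a locally invariant graph $y=h_\varepsilon(x)$ that attracts as in (F3), and $h_\varepsilon\to h$ in $C^1$. By (F2) and (F3), every hyperbolic attractor of the reduced system $\dot x=V(x,h(x))$ persists in the full system.

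**(F5) Ridge approximation [20, Theorem 4.1].** If $\varphi$ is smooth and not a polynomial, the functions $\varphi(w\cdot x+b)$ span a dense subspace of $C^1(\mathbb R^N)$, for $C^1$ convergence on compact sets.

## References

[1] G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.

[2] D. Balduzzi et al. Smooth markets: A basic mechanism for organizing gradient-based learners. ICLR, 2020.

[3] B. Chasnov, D. Calderone, B. Açıkmeşe, S. Burden, and L. Ratliff. Stability of gradient learning dynamics in continuous games. arXiv:2011.03650 and arXiv:2011.05562, 2020.

[4] C. Daskalakis and I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. NeurIPS, 2018.

[5] A. Davydov, S. Jafarpour, A. Proskurnikov, and F. Bullo. Non-Euclidean monotone operator theory and applications. JMLR, 2024.

[6] M. Einsiedler, R. Mouat, and S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? Monatsh. Math., 2003.

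[7] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. J. Differential Equations, 1979.

[8] M. Fiedler and V. Pták. Some generalizations of positive definiteness and monotonicity. Numer. Math., 1966.

[9] M. Fisher and A. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. Proc. Cambridge Philos. Soc., 1958.

[10] D. Gabay and H. Moulin. On the uniqueness and stability of Nash equilibria in noncooperative games. In *Applied Stochastic Control in Econometrics and Management Science*, 1980.

[11] R. Gopalakrishnan, J. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. Math. Oper. Res., 2014.

[12] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. Math. Oper. Res., 2012.

[13] M. Hirsch. Systems of differential equations that are competitive or cooperative II. SIAM J. Math. Anal., 1985.

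[14] Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms. ICML, 2021.

[15] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[16] A. Letcher. On the impossibility of global convergence in multi-loss optimization. ICLR, 2021.

[17] E. Mazumdar, M. Jordan, and S. Sastry. On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games. arXiv:1901.00838, 2019.

[18] E. Mazumdar, L. Ratliff, and S. Sastry. On gradient-based learning in continuous games. SIAM J. Math. Data Sci., 2020.

[19] D. Monderer and L. Shapley. Potential games. Games Econom. Behav., 1996.

[20] A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.

[21] G. Pólya. Über positive Darstellung von Polynomen. Vierteljschr. Naturforsch. Ges. Zürich, 1928.

[22] L. Ratliff, S. Burden, and S. Sastry. On the characterization of local Nash equilibria in continuous games. IEEE Trans. Automat. Control, 2016.

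[23] J. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica, 1965.

[24] T. Schaefer. The complexity of satisfiability problems. STOC, 1978.

[25] S. Smale. On the differential equations of species in competition. J. Math. Biol., 1976.

[26] A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

[27] S. Toonsi and J. Shamma. Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874, 2025.

[28] S. Vakulenko. Dissipative systems generating any structurally stable chaos. Adv. Differential Equations, 2000.
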